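\documentclass[aps,pra,onecolumn,amsmath,amssymb,notitlepage]{revtex4-2}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\algrenewcommand{\algorithmicrequire}{\textbf{Input:}}
\algrenewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}
\title{Nearly dimension-free convergence for quantum measurement design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of shots needed to estimate an energy depends on how Hamiltonian coefficients and shots are divided among overlapping measurement groups.
For positive-definite covariances, Zhao, Yao, Sun, and Li proved an $O(1/t)$ error bound for a Frank--Wolfe iteration on this problem.
Their constant is at least cubic in both the number of Pauli terms and the covariance condition number, and each iteration solves a linear system over all terms.
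We give an iteration with relative error $O(\sqrt\chi\log(2L\chi)/t)$, where $L$ is the number of groups and $\chi$ bounds the condition numbers of the individual covariance blocks after diagonal rescaling.
The bound does not involve the number of terms, their coefficients, or the pattern of overlaps.
Every iterate gives an exactly unbiased estimator and a dual certificate of the same accuracy.
No global linear system is solved, and an iteration takes time nearly linear in the size of the covariance data.
A more general form of the bound covers singular covariances and is optimal among local methods up to logarithmic factors.
We also show that Frank--Wolfe can need $\Omega(L)$ iterations for constant accuracy even when $\chi=1$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec-intro}

Variational quantum algorithms obtain an energy by sampling the Pauli terms of a qubit Hamiltonian~\cite{peruzzo}, and for molecules the required number of shots is a principal obstacle~\cite{gonthier}.
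Terms that are diagonal in a common basis can share shots~\cite{verteletskyi}.
When the resulting groups overlap~\cite{wu}, each Hamiltonian coefficient can also be divided among the groups that contain its term~\cite{yen}.
Choosing this division together with the shot fractions is a classical computation whose size grows with the number $N_P$ of terms and the number $L$ of groups.

This computation is a second-order cone program of the kind arising in multiresponse $c$-optimal design~\cite{sagnol}, and its dual certifies lower bounds on the measurement cost~\cite{zahariev}.
Zhao, Yao, Sun, and Li made it the inner step of their variance-guided group construction~\cite{zhao}.
Their convergence theorem bounds the error of a Frank--Wolfe iteration by $A/(t+3)$ when the covariances are positive definite.
Relative to the optimum, $A$ is at least cubic in $N_P$ and in the covariance condition number, and it diverges when any Hamiltonian coefficient tends to zero.
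Each iteration also solves a linear system of order $N_P$.
More recent allocation methods~\cite{murta,lu,huang} have been applied to as many as millions of terms, but their objectives do not use the covariances between terms.

General optimization methods also have iteration bounds that grow polynomially with the problem size.
For relative accuracy $\varepsilon$, interior point methods use $\widetilde O(\sqrt L)$ Newton steps~\cite{lobo}, where $\widetilde O$ hides logarithmic factors.
Reweighted least squares achieves a cube-root dependence for blocks of rank one~\cite{ene}.
The method of Manoj and Patel, which applies to the dual problem with arbitrary blocks, uses $\widetilde O(\min\{N_P,L\}^{1/3}\varepsilon^{-2/3})$ linear solves~\cite{manoj}.
Smoothing gives $\widetilde O(1/\varepsilon)$ iterations multiplied by the ratio with which an ellipsoid approximates the dual feasible set~\cite{nesterovrel}, and this ratio is $\sqrt L$ already for disjoint single terms.
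Two special structures are known to avoid such factors.
For diagonal covariances the dual is a fair packing problem, whose solvers exploit a nonnegative constraint matrix~\cite{dfo}.
For variables confined to a box, Sherman's area convexity gives a nearly dimension-free $1/t$ rate~\cite{sherman,jambulapati}.
Correlated overlapping groups have neither structure, since their dual feasible set is an intersection of tilted ellipsoids on shared coordinates.

Here we show that the polynomial dependence on problem size can be removed for correlated overlapping groups.
We use a diagonal metric that follows the current group weights, as Sherman does, and replace projection onto a box by a second set of weights that can only double.
Each doubling is paid for by a decrease of the same potential that controls the optimization error.
At the end, these weights turn the accumulated constraint violation into an exactly unbiased estimator.
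The relative error after $t$ iterations is $O(\sqrt\chi\log(2L\chi)/t)$, where $\chi$ measures the conditioning of one group at a time.
To our knowledge, this is the first bound for the correlated problem with only logarithmic dependence on its size.

The problem and the parameter $\chi$ are defined in Section~\ref{sec-model}.
Section~\ref{sec-opt} gives the algorithm and its error bounds, and Section~\ref{sec-cost} discusses cost and optimality.
Section~\ref{sec-conclusion} records what remains open.
The formal statements, including Theorem~\ref{thm-main}, are proved in the appendices.

\section{Problem formulation}\label{sec-model}

\subsection{Measurement groups and estimator variance}

We follow the notation of Ref.~\cite{zhao}.
The Hamiltonian is $H=c_0I+\sum_{j=1}^{N_P}c_jP_j$, with nonzero real coefficients collected in $c=(c_1,\ldots,c_{N_P})^T$.
Nonempty groups $G_1,\ldots,G_L$ of jointly measurable terms cover all indices.
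Group $\alpha$ has size $d_\alpha$ and covariance matrix $\Gamma_\alpha\succeq0$, and the matrix $S_\alpha\in\{0,1\}^{d_\alpha\times N_P}$ selects its coordinates.
Unmarked norms are Euclidean and unmarked logarithms are natural.

An estimator weights the sample means from group $\alpha$ by a vector $x_\alpha\in\mathbb R^{d_\alpha}$.
It is unbiased for every state when $\sum_\alpha S_\alpha^Tx_\alpha=c$, and we then call $x$ feasible.
With $M$ shots divided in fractions $a_\alpha$, its variance is $\Psi(x,a)/M$, where $\Psi(x,a)=\sum_\alpha x_\alpha^T\Gamma_\alpha x_\alpha/a_\alpha$.
By the Cauchy--Schwarz inequality, the infimum of $\Psi$ over positive fractions is $F(x)^2$, where
\begin{equation}
F(x)=\sum_\alpha\sqrt{x_\alpha^T\Gamma_\alpha x_\alpha}.
\label{eq-F}
\end{equation}
Let $F^\star$ be the minimum of $F$ over feasible $x$.
It is attained because the stacked vectors $\Gamma_\alpha^{1/2}x_\alpha$ range over an affine subspace.
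The optimal variance coefficient is $\Phi^\star=(F^\star)^2$.

When every $\Gamma_\alpha$ is positive definite, the fractions $a_\alpha(x)=(x_\alpha^T\Gamma_\alpha x_\alpha)^{1/2}/F(x)$ attain $F(x)^2$, with unused groups contributing zero.
In this case we write $W_\alpha=S_\alpha^T\Gamma_\alpha^{-1}S_\alpha$ and $K(a)=\sum_\alpha a_\alpha W_\alpha$.
The allocation objective of Ref.~\cite{zhao} is $\Phi(a)=c^TK(a)^{-1}c$, the minimum of $\Psi(x,a)$ over feasible $x$.
Hence
\begin{equation}
\Phi^\star\le\Phi(a(x))\le F(x)^2
\label{eq-sandwich}
\end{equation}
for every feasible $x$.

\subsection{Diagonal comparison model}

For each group, choose a positive diagonal matrix $D_\alpha\succeq\Gamma_\alpha$, and define
\begin{equation}
\Xi(x)=\sum_\alpha\sqrt{x_\alpha^TD_\alpha x_\alpha},
\qquad
\Xi_0=\min_{x\ \mathrm{feasible}}\Xi(x)>0.
\end{equation}
Thus $\Xi$ is the objective~\eqref{eq-F} for an uncorrelated model that dominates the given one.
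The choice $D_\alpha=d_\alpha I$ is valid for the Pauli covariances of any state.

For positive-definite covariances, let $\chi\ge1$ satisfy
\begin{equation}
\Gamma_\alpha\preceq D_\alpha\preceq\chi\Gamma_\alpha\quad\text{for all }\alpha.
\label{eq-chi}
\end{equation}
Then $F^\star\le\Xi_0\le\sqrt\chi F^\star$.
Taking $D_\alpha=\lambda_{\max}(\Gamma_\alpha)I$ permits $\chi\le\beta/\ell$, where $\ell$ and $\beta$ are the smallest and largest eigenvalues among all $\Gamma_\alpha^{-1}$.
Taking $D_\alpha$ proportional to the diagonal of $\Gamma_\alpha$ makes $\chi$ the largest condition number of a group's correlation matrix.
In particular, $\chi=1$ for uncorrelated outcomes with arbitrary positive variances.

\section{Optimization and error bounds}\label{sec-opt}

\subsection{Rescaling and group updates}

Set
\begin{equation}
z_\alpha=D_\alpha^{1/2}x_\alpha,\quad
B_\alpha=D_\alpha^{-1/2}S_\alpha,\quad
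C_\alpha=D_\alpha^{-1/2}\Gamma_\alpha D_\alpha^{-1/2},\quad
f_\alpha(v)=\sqrt{v^TC_\alpha v}\le\|v\|.
\end{equation}
Feasibility becomes $\sum_\alpha B_\alpha^Tz_\alpha=c$.
For any $z$, feasible or not, we write $F(z)=\sum_\alpha f_\alpha(z_\alpha)$ and $\Xi(z)=\sum_\alpha\|z_\alpha\|$.
For positive weights $w\in\mathbb R^L$ and vectors $y,r\in\mathbb R^{N_P}$, define
\begin{equation}
Q(w)=\sum_\alpha w_\alpha B_\alpha^TB_\alpha,\qquad
\|r\|_w^2=r^TQ(w)^{-1}r,\qquad
|y|_\alpha=\|B_\alpha y\|.
\end{equation}
The matrix $Q(w)$ is diagonal and positive definite.
The seminorm $|y|_\alpha$ cannot increase when the absolute values of the components of $y$ decrease.
These are the only properties of the selection matrices that the convergence proof uses.

The algorithm accumulates a dual vector $Y\in\mathbb R^{N_P}$.
At iteration $t$, each group solves
\begin{equation}
u_\alpha=\max_{\|v\|\le1}\left\{v^TB_\alpha Y-\frac{t}{160}f_\alpha(v)-\frac12\|v\|^2\right\}
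\label{eq-local}
\end{equation}
and records the unique maximizer $v_\alpha$.
The value $u_\alpha\ge0$ measures the violation of that group's dual constraint.
The group receives a weight $p_\alpha$ proportional to $\exp u_\alpha$ and proposes coefficients in the direction $v_\alpha$.

The proposals need not be feasible.
Their accumulated residual $\theta$ determines the vector $y=Q(p+b)^{-1}\theta$ that drives the next change of $Y$.
The auxiliary weights $b$ keep this change small in every group.
They are maintained by the procedure $\textsc{Limit}(\theta,p,b)$, which repeats the following round until no group qualifies and then returns $b$:
\begin{equation}
\text{simultaneously double $b_\alpha$ for every $\alpha$ with }
\bigl|Q(p+b)^{-1}\theta\bigr|_\alpha>\tfrac14.
\label{eq-limit}
\end{equation}

\subsection{Coefficient and shot optimization}\label{sec-algorithm}

Algorithm~\ref{alg-main} combines these updates.
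Assignments indexed by $\alpha$ are made for all groups.
The last line averages the proposals and distributes their remaining residual among the groups.

\begin{algorithm}[H]
\caption{Coefficient optimization with a diagonal metric}\label{alg-main}
\begin{algorithmic}[1]
\Require Coefficients $c$, group data $\{B_\alpha,f_\alpha\}$, feasible $z^{\rm in}$, iteration count $T\ge0$
\Ensure Feasible coefficients $\bar z$, dual vector $Y$
\State $\sigma\gets\Xi(z^{\rm in})/L$;\quad $p_\alpha\gets\sigma$;\quad $b_\alpha\gets\sigma+\|z^{\rm in}_\alpha\|$
\State $Y\gets0$;\quad $r\gets c/10$;\quad $\theta\gets r$
\State $b\gets\textsc{Limit}(\theta,p,b)$;\quad $w\gets p+b$;\quad $y\gets Q(w)^{-1}\theta$
\For{$t=1,\ldots,T$}
  \State $Y\gets Y+Q(w)^{-1}(\theta+r)/10$
  \State Compute $(u_\alpha,v_\alpha)$ from Eq.~\eqref{eq-local}
  \State $p_\alpha\gets\sigma\exp u_\alpha$;\quad $z_{t,\alpha}\gets(1-\frac12|y|_\alpha^2)\,p_\alpha v_\alpha$
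  \State $r\gets(c-\sum_\alpha B_\alpha^Tz_{t,\alpha})/10$;\quad $\theta\gets\theta+r$
  \State $b\gets\textsc{Limit}(\theta,p,b)$;\quad $w\gets p+b$;\quad $y\gets Q(w)^{-1}\theta$
\EndFor
\State \Return $Y$ and $\bar z_\alpha=\bigl(\sum_{t=1}^Tz_{t,\alpha}+10\,w_\alpha B_\alpha y\bigr)/(T+1)$
\end{algorithmic}
\end{algorithm}

Several ingredients come from earlier work.
The dependence of the metric on $p$ and the compensating factor $1-\frac12|y|_\alpha^2$ adapt Sherman's regularizer~\cite{sherman}, for which Jambulapati and Tian removed the need for accurate inner solves~\cite{jambulapati}.
Equation~\eqref{eq-local} is a dual averaging step~\cite{nesterovda}, and the use of $\theta+r$ is the extrapolation familiar from primal--dual methods~\cite{chambolle}.
Monotone multiplicative weight increases appear in positive linear programming~\cite{luby} and in reweighted least squares~\cite{ene}.
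What we add is the use of the doubling rule~\eqref{eq-limit} in place of a projection, together with a potential that charges both the doublings and the final correction.

The same algorithm prepares its own input.
Start from $z_\alpha=B_\alpha Q(\mathbf 1)^{-1}c$, where $\mathbf 1$ is the vector of ones.
Run Algorithm~\ref{alg-main} successively $\lceil\frac12\log_2L\rceil$ times with $T=399$ and with every $f_\alpha$ replaced by the Euclidean norm, passing each output to the next run.
We call the result the \emph{prepared input}.
For the main run from this input, let $x^{(t)}_\alpha=D_\alpha^{-1/2}\bar z_\alpha$ and $Y_t$ denote the output after $t$ iterations.
The iterates do not depend on $T$, and neither stage needs to know $\chi$.

\subsection{Convergence and certificates}\label{sec-bounds}

Theorem~\ref{thm-main} in Appendix~\ref{app-convergence} shows that $x^{(t)}$ is feasible and that
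\begin{equation}
F(x^{(t)})-F(x)\le\frac{320\,\Xi(x)}{t+1}\log\frac{10L\,\Xi(x)}{\Xi_0}
\qquad\text{for every feasible }x.
\label{eq-general}
\end{equation}
No lower bound on the covariance eigenvalues is involved.
Equation~\eqref{eq-general} therefore applies to singular covariances without adding a ridge.

Under Eq.~\eqref{eq-chi}, define
\begin{equation}
\Lambda=\log(10L\sqrt\chi),\qquad
a^{(t)}=a(x^{(t)}),\qquad
\underline F_t=\frac{|c^TY_t|}{\max_\alpha(Y_t^TW_\alpha Y_t)^{1/2}},
\end{equation}
with $\underline F_t=0$ if $Y_t=0$.
The theorem then gives
\begin{equation}
\underline F_t\le F^\star\le F(x^{(t)})\le\underline F_t+\frac{320\sqrt\chi\,\Lambda}{t+1}F^\star.
\label{eq-gap}
\end{equation}
Once $t+1\ge320\sqrt\chi\,\Lambda$, the variance coefficients consequently satisfy
\begin{equation}
\Phi(a^{(t)})-\Phi^\star\le F(x^{(t)})^2-\underline F_t^2\le\frac{960\sqrt\chi\,\Lambda}{t+1}\,\Phi^\star.
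\label{eq-rate}
\end{equation}

For comparison, Theorem~1 of Ref.~\cite{zhao} bounds the allocation error by $A/(t+3)$, where
\begin{equation}
A=\max\left\{3\Phi_0,\frac{128\beta^2\|c\|^2}{\kappa^3}\right\},\qquad
\kappa=\frac{\ell\min_jc_j^2}{\beta\Phi_0},
\end{equation}
and $\Phi_0$ is the initial objective value.
Since $K(a)\preceq\beta I$, we have $\Phi_0\ge\|c\|^2/\beta$, and hence
\begin{equation}
\frac{A}{\Phi^\star}\ge128\left(\frac\beta\ell\right)^3\left(\frac{\|c\|}{\min_j|c_j|}\right)^6\ge128\left(\frac\beta\ell\right)^3N_P^3.
\end{equation}
Equation~\eqref{eq-rate} replaces the cube of the condition number by at most its square root, and the dependence on $c$ and $N_P$ by the single logarithm $\Lambda$.

That theorem also bounds a duality gap at one iterate in each interval $n\le t<2n$.
Equation~\eqref{eq-gap} bounds a duality gap at every iterate.
The certificate has the same form as theirs, with $Y_t$ in place of $K(a)^{-1}c$.
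We make no claim about the scores evaluated at $K(a^{(t)})^{-1}c$ itself.
The vector $Y_t$ can nevertheless be used to screen candidate groups.
By weak duality, $\underline F_t^2$ remains a lower bound after adding any collection of groups $G$ with $Y_t^TW_GY_t\le\max_\alpha Y_t^TW_\alpha Y_t$.

\section{Cost and optimality}\label{sec-cost}

\subsection{Computational cost}

The covariance blocks are factorized once, using $O(\sum_\alpha d_\alpha^3)$ operations as in Ref.~\cite{zhao}.
Equation~\eqref{eq-local} then requires $O(d_\alpha^2)$ operations and the root of one monotone scalar equation.
When $\chi$ is known, a variant with a closed form retains Eqs.~\eqref{eq-gap} and \eqref{eq-rate}.
Both versions are given in Appendix~\ref{app-local}.

A round of \textsc{Limit} costs $O(\sum_\alpha d_\alpha)$, and Appendix~\ref{app-rounds} shows that each call has $O(\Lambda)$ rounds.
Preparing the input takes $O(\log 2L)$ iterations.
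For $0<\varepsilon\le1$, the closed-form variant therefore returns an estimator, shot fractions, and a certificate of relative accuracy $\varepsilon$ in
\begin{equation}
O\left(\frac{\sqrt\chi\,\Lambda}{\varepsilon}\sum_\alpha d_\alpha(d_\alpha+\Lambda)\right)
\end{equation}
operations after factorization.
We work in exact real arithmetic and count square roots and exponentials as single operations.
For fixed $\chi$ and $\varepsilon$, the cost is nearly linear in the number $\sum_\alpha d_\alpha^2$ of covariance entries.

\subsection{Assessing optimality}

The improvement cannot be obtained by a sharper analysis of the Frank--Wolfe iteration.
Proposition~\ref{prop-fw} in Appendix~\ref{app-lower} gives instances with $\chi=1$ on which that iteration, started uniformly, remains more than $40\%$ above the optimum for $L/4$ steps.
Algorithm~\ref{alg-main} reaches any fixed accuracy on these instances in $O(\log L)$ iterations.

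Algorithm~\ref{alg-main} passes information about the signs of the coefficients only between groups that share a term.
Proposition~\ref{prop-local} shows that, among deterministic methods with this property, the error $\Xi(x)/t$ in Eq.~\eqref{eq-general} is optimal up to logarithmic factors.
It also shows that such methods need $\Omega(\sqrt\chi)$ rounds of communication to reach constant relative accuracy.

\section{Conclusion}\label{sec-conclusion}

Coefficients and shots can be optimized jointly at a $1/t$ rate whose constant depends on the size of the design only through $\log L$.
The method uses the full covariance blocks, solves no global linear system, and has a guarantee that extends to singular covariances.

The results are worst-case bounds with unoptimized constants, and we have not benchmarked the method on molecules.
For very large $\chi$ or very small $\varepsilon$, methods based on linear solves~\cite{lobo,manoj} can have better bounds.
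Our lower bound does not exclude a faster decay in $t$ for $t\gg\sqrt\chi$.
Whether a nearly dimension-free $1/t^2$ rate holds in that regime for correlated groups is left open.

\appendix

\section{Group updates and auxiliary weights}

\subsection{Solving the group problem}\label{app-local}

Drop the index $\alpha$ and put $\xi=BY$ and $\tau=t/160>0$.
The function $f$ is the support function of the ellipsoid $\mathcal E=\{C^{1/2}q:\|q\|\le1\}$.
Let $\xi'$ be the Euclidean projection of $\xi$ onto $\tau\mathcal E$, and set
\begin{equation}
v=\frac{\xi-\xi'}{\max\{1,\|\xi-\xi'\|\}}.
\end{equation}
Then $\xi'\in\tau\,\partial f(v)$, and $\xi-\xi'-v$ lies in the normal cone of the unit ball at $v$.
Thus $v$ solves Eq.~\eqref{eq-local}.
In an eigenbasis of $C$, the projection has components $\xi'_i=\lambda_i\xi_i/(\lambda_i+\nu)$ for eigenvalues $\lambda_i>0$ and zero otherwise.
Here $\nu$ is the least nonnegative number with $\sum_{\lambda_i>0}\lambda_i\xi_i^2/(\lambda_i+\nu)^2\le\tau^2$.

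Under Eq.~\eqref{eq-chi}, the closed-form variant replaces both occurrences of $\|v\|$ in Eq.~\eqref{eq-local} by $\sqrt\chi f(v)$.
With $s=(\xi^TC^{-1}\xi)^{1/2}$, the maximizer is zero if $s\le\tau$ and otherwise equals
\begin{equation}
v=\min\left\{\frac1{\sqrt\chi},\frac{s-\tau}{\chi}\right\}\frac{C^{-1}\xi}{s}.
\end{equation}
With $C=I$ and $\chi=1$, this formula also solves the group problems of the preparation stage.

\subsection{Accounting for the doublings}

For positive weights $w$ and any vectors $s_\alpha\in\mathbb R^{d_\alpha}$,
\begin{equation}
\Bigl\|\sum_\alpha B_\alpha^Ts_\alpha\Bigr\|_w^2\le\sum_\alpha\frac{\|s_\alpha\|^2}{w_\alpha}.
\label{eq-cs}
\end{equation}
Indeed, if $y=Q(w)^{-1}\sum_\alpha B_\alpha^Ts_\alpha$, the left side equals both $\sum_\alpha s_\alpha^TB_\alpha y$ and $\sum_\alpha w_\alpha|y|_\alpha^2$.
The Cauchy--Schwarz inequality then gives the claim.

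\begin{proposition}[Cost of doubling]\label{prop-limit}
Let $p$ and $b'$ be positive.
Then $b=\textsc{Limit}(\theta,p,b')$ is reached after $\max_\alpha\log_2(b_\alpha/b'_\alpha)<\infty$ rounds.
Put $y'=Q(p+b')^{-1}\theta$, $y=Q(p+b)^{-1}\theta$, and $\delta=\frac12\|\theta\|_{p+b'}^2-\frac12\|\theta\|_{p+b}^2$.
Then $|y|_\alpha\le1/4$ for all $\alpha$, and
\begin{equation}
\sum_\alpha(b_\alpha-b'_\alpha)\le64\,\delta,\qquad
\sum_\alpha(p_\alpha+b'_\alpha)\,|y-y'|_\alpha^2\le2\delta.
\label{eq-drop}
\end{equation}
\end{proposition}

\begin{proof}
Increasing the weights preserves the signs of the components of $Q(p+b)^{-1}\theta$ and does not increase their absolute values.
A group that does not qualify in one round therefore never qualifies later in the call.
A group that keeps doubling eventually stops, because the components indexed by $G_\alpha$ tend to zero as $b_\alpha\to\infty$.
Hence the procedure terminates, and any group doubled in the last round was doubled in every round.

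Consider a round that changes the total weights from $w$ to $w+\Delta b$, and let $\tilde y=Q(w)^{-1}\theta$.
Since $0\le\Delta b\le w$, the decrease of half the squared norm of $\theta$ is
\[
\frac12\sum_j\tilde y_j^2\,Q_{jj}(\Delta b)\frac{Q_{jj}(w)}{Q_{jj}(w+\Delta b)}
\ge\frac14\sum_\alpha\Delta b_\alpha|\tilde y|_\alpha^2
\ge\frac1{64}\sum_\alpha\Delta b_\alpha.
\]
Here and below, $Q$ is extended linearly to all real weights.
Summing over rounds proves the first inequality.
For the second, $y_j$ lies between $0$ and $y'_j$, so $Q_{jj}(p+b')(y'_j-y_j)^2\le\theta_j(y'_j-y_j)$.
The right sides sum to $2\delta$.
\end{proof}

\section{Convergence}\label{app-convergence}

\subsection{The potential inequality}

In this subsection and the next, $z^{\rm in}$ is any feasible input and $\Xi_{\rm in}=\Xi(z^{\rm in})$.
A subscript $t$ denotes a value after iteration $t$, with $t=0$ referring to the initialization.
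At $t=0$, Eq.~\eqref{eq-local} gives $u_\alpha=0$ and $v_\alpha=0$.
We set $z_0=0$, $\theta_{-1}=0$, and $y_{-1}=y_0$, so that the update formulas for $p_t$, $z_t$, $r_t$, and $\theta_t$ also hold at $t=0$.
Define
\begin{equation}
J_t=\sum_\alpha p_{t,\alpha}|y_t-y_{t-1}|_\alpha^2,\qquad
V_t=\frac12\|\theta_t\|_{w_t}^2+\sum_\alpha p_{t,\alpha}+\frac1{128}\sum_\alpha b_{t,\alpha}+\frac{J_t}{32}.
\label{eq-potential}
\end{equation}

\begin{proposition}[One iteration]\label{prop-step}
For every $t\ge0$,
\begin{equation}
V_{t+1}+\frac{F(z_{t+1})}{160}\le V_t+c^T(Y_{t+1}-Y_t).
\label{eq-step}
\end{equation}
\end{proposition}

\begin{proof}
Let $\hat y_t=Q(w_t)^{-1}(\theta_t+r_t)$, so that $Y_{t+1}-Y_t=\hat y_t/10$.
We first show by induction that
\begin{equation}
\frac1{1.1}\le\frac{p_{t+1,\alpha}}{p_{t,\alpha}}\le1.1.
\label{eq-stable}
\end{equation}
We have $\hat y_t=2y_t-Q(w_t)^{-1}\theta_{t-1}$, and the second term vanishes for $t=0$.
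For $t\ge1$, the induction hypothesis and the monotonicity of $b$ give $w_{t-1}\le1.1\,w_t$.
Each component of the second term is then at most $1.1$ times the corresponding component of $y_{t-1}$ in absolute value.
Thus $|\hat y_t|_\alpha\le3.1/4$.
On the unit ball, the objective in Eq.~\eqref{eq-local} changes by at most $3.1/40+1/160<\log1.1$ between iterations $t$ and $t+1$.
The same holds for its maximum, which proves Eq.~\eqref{eq-stable}.

Now omit the subscript $t$, and mark values at $t+1$ and $t-1$ by $+$ and $-$.
Write $\Delta p=p^+-p$, $\Delta v=v^+-v$, and $\Delta r=r^+-r$, and set
\[
\gamma_\alpha=1-\tfrac12|y|_\alpha^2\in\left[\tfrac{31}{32},1\right],\qquad
m=Q(\Delta p)y,\qquad
\mathcal M=\sum_\alpha\left(p_\alpha\|\Delta v_\alpha\|^2+\frac{(\Delta p_\alpha)^2}{p_\alpha}\right).
\]

\emph{Change of the group weights.}
The objective in Eq.~\eqref{eq-local} at time $t$ is $1$-strongly concave, so its value at $v_\alpha^+$ is at most $u_\alpha-\frac12\|\Delta v_\alpha\|^2$.
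Therefore
\[
u_\alpha^+-u_\alpha\le\frac{(v_\alpha^+)^TB_\alpha\hat y}{10}-\frac{f_\alpha(v_\alpha^+)}{160}-\frac12\|\Delta v_\alpha\|^2.
\]
Since $u_\alpha^+-u_\alpha=\log(p_\alpha^+/p_\alpha)$, Taylor's formula for $s\log s$ gives
\[
\Delta p_\alpha\le p_\alpha^+(u_\alpha^+-u_\alpha)-\frac{(\Delta p_\alpha)^2}{2\max\{p_\alpha,p_\alpha^+\}}.
\]
Combine these inequalities, multiply by $\gamma_\alpha$, and sum.
We use $z_\alpha^+=\gamma_\alpha p_\alpha^+v_\alpha^+$, the identity $\sum_\alpha B_\alpha^Tz_\alpha^+=c-10r^+$, Eq.~\eqref{eq-stable}, and $\gamma_\alpha/2.2\ge1/4$.
The result is
\begin{equation}
\sum_\alpha\gamma_\alpha\Delta p_\alpha\le\frac{c^T\hat y}{10}-(r^+)^T\hat y-\frac{F(z^+)}{160}-\frac{\mathcal M}4.
\label{eq-weights}
\end{equation}

\emph{Change of the residual.}
Let $w'=p^++b$ be the weights just before the call to \textsc{Limit}.
Since $\theta^+=Q(w')y+(r^+-m)$, expanding the square gives
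\begin{equation}
\frac12\|\theta^+\|_{w'}^2-\frac12\|\theta\|_w^2
=(r^+)^Ty-\frac12\sum_\alpha\Delta p_\alpha|y|_\alpha^2+\frac12\|r^+-m\|_{w'}^2.
\label{eq-kinetic}
\end{equation}
The call then lowers $\frac12\|\theta^+\|_{w'}^2$ by some $\delta\ge0$.
By Eq.~\eqref{eq-drop}, it raises the third term of the potential by at most $\delta/2$.
The vector $y'=Q(w')^{-1}\theta^+$ satisfies $y'-y=Q(w')^{-1}(r^+-m)$.
Using $p^+\le w'$ and Eq.~\eqref{eq-drop} again,
\begin{equation}
J^+\le2\sum_\alpha w'_\alpha|y^+-y'|_\alpha^2+2\sum_\alpha w'_\alpha|y'-y|_\alpha^2
\le4\delta+2\|r^+-m\|_{w'}^2.
\label{eq-lag}
\end{equation}

We now insert Eqs.~\eqref{eq-weights}--\eqref{eq-lag} into $V^+-V$.
The coefficient of $\delta$ is $-1+\frac12+\frac18<0$.
The coefficient of $\|r^+-m\|_{w'}^2$ is $\frac9{16}$, and passing from $w'$ to $w$ raises it to at most $1.1\cdot\frac9{16}<\frac58$.
Since $\hat y-y=Q(w)^{-1}r$, we obtain
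\begin{equation}
V^+-V\le\frac{c^T\hat y}{10}-\frac{F(z^+)}{160}-\frac{\mathcal M}4-\frac J{32}+\mathcal R,
\qquad
\mathcal R=\frac58\|r^+-m\|_w^2-\langle r^+,r\rangle_w,
\label{eq-remainder}
\end{equation}
where $\langle\cdot,\cdot\rangle_w$ is the inner product of $\|\cdot\|_w$.

\emph{Bound on the remainder.}
Substituting $r^+=r+\Delta r$ and completing the square in $r$ gives
\begin{align*}
\mathcal R&=-\frac38\|r\|_w^2+\frac14\langle r,\Delta r-5m\rangle_w+\frac58\|\Delta r-m\|_w^2\\
&\le\frac1{24}\|\Delta r-5m\|_w^2+\frac58\|\Delta r-m\|_w^2\\
&=\frac23\|\Delta r\|_w^2-\frac53\langle\Delta r,m\rangle_w+\frac53\|m\|_w^2
\le\frac32\|\Delta r\|_w^2+\frac52\|m\|_w^2.
\end{align*}
Equation~\eqref{eq-cs}, with $w\ge p$ and $|y|_\alpha\le1/4$, gives $\|m\|_w^2\le\mathcal M/16$.
To bound $\Delta r=-\frac1{10}\sum_\alpha B_\alpha^T(z_\alpha^+-z_\alpha)$, put $\gamma_\alpha^-=1-\frac12|y^-|_\alpha^2$.
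Then $z_\alpha=\gamma_\alpha^-p_\alpha v_\alpha$, and
\[
z_\alpha^+-z_\alpha=\gamma_\alpha\Delta p_\alpha v_\alpha^++\gamma_\alpha p_\alpha\Delta v_\alpha+(\gamma_\alpha-\gamma_\alpha^-)p_\alpha v_\alpha,
\qquad
|\gamma_\alpha-\gamma_\alpha^-|\le\tfrac14|y-y^-|_\alpha.
\]
Equation~\eqref{eq-cs} now yields $\|\Delta r\|_w^2\le\frac3{100}(\mathcal M+J/16)$.
Consequently,
\[
\mathcal R\le\left(\frac9{200}+\frac5{32}\right)\mathcal M+\frac9{3200}J\le\frac{\mathcal M}4+\frac J{32}.
\]
Together with Eq.~\eqref{eq-remainder}, this proves Eq.~\eqref{eq-step}.
\end{proof}

\subsection{Error for an arbitrary input}

Before the first call to \textsc{Limit}, Eq.~\eqref{eq-cs} applied to $c=\sum_\alpha B_\alpha^Tz_\alpha^{\rm in}$ gives $\|c\|_{p+b}^2\le\Xi_{\rm in}$.
By Proposition~\ref{prop-limit}, that call does not increase the sum of the first three terms of Eq.~\eqref{eq-potential}.
Since $J_0=0$,
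\begin{equation}
V_0\le\left(\frac1{200}+1+\frac1{64}\right)\Xi_{\rm in}\le1.03\,\Xi_{\rm in}.
\end{equation}

Let $\bar z_t$ be the output after $t$ iterations.
It is feasible because
\[
\sum_\alpha B_\alpha^T(10\,w_{t,\alpha}B_\alpha y_t)=10\,\theta_t=(t+1)c-\sum_{s=1}^t\sum_\alpha B_\alpha^Tz_{s,\alpha}.
\]
The scalar inequality $q/16\le q^2/4+1/256$ bounds the cost of the final correction:
\[
\frac1{160}\sum_\alpha f_\alpha(10\,w_{t,\alpha}B_\alpha y_t)
\le\frac1{16}\sum_\alpha w_{t,\alpha}|y_t|_\alpha
\le\frac14\|\theta_t\|_{w_t}^2+\frac1{256}\sum_\alpha w_{t,\alpha}\le\frac{V_t}2.
\]
Summing Eq.~\eqref{eq-step} and using the triangle inequality for $F$ therefore gives
\begin{equation}
\frac{t+1}{160}F(\bar z_t)+\frac{V_t}2\le1.03\,\Xi_{\rm in}+c^TY_t.
\label{eq-primal}
\end{equation}

Set $U_t=\log(V_t/\sigma)+\frac12$.
Since $p_{t,\alpha}\le V_t$, we have $0<u_{t,\alpha}+\frac12\le U_t$.
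Testing Eq.~\eqref{eq-local} with unit vectors and using homogeneity shows that
\begin{equation}
\zeta^TB_\alpha Y_t\le\frac t{160}f_\alpha(\zeta)+U_t\|\zeta\|
\qquad\text{for all }\zeta\in\mathbb R^{d_\alpha}.
\label{eq-dual}
\end{equation}
For $X>0$, the function $X\log V-V/2$ is largest at $V=2X$.
Hence
\begin{equation}
1.03\,\Xi_{\rm in}+XU_t-\frac{V_t}2\le\Theta(X),
\qquad
\Theta(X)=1.03\,\Xi_{\rm in}+X\log\frac{2LX}{\Xi_{\rm in}}.
\label{eq-theta}
\end{equation}
For feasible $z$, summing Eq.~\eqref{eq-dual} with $\zeta=z_\alpha$ gives $c^TY_t\le tF(z)/160+\Xi(z)U_t$.
Equations~\eqref{eq-primal} and \eqref{eq-theta} then yield
\begin{equation}
F(\bar z_t)\le F(z)+\frac{160}{t+1}\,\Theta(\Xi(z)).
\label{eq-any}
\end{equation}

\subsection{Error for the prepared input}

\begin{theorem}[Nearly dimension-free convergence]\label{thm-main}
Let $0\preceq\Gamma_\alpha\preceq D_\alpha$ with each $D_\alpha$ positive and diagonal, and run Algorithm~\ref{alg-main} from the prepared input of Section~\ref{sec-algorithm}.
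For every $t\ge0$, the output $x^{(t)}$ is feasible, and every feasible $x$ satisfies
\[
F(x^{(t)})-F(x)\le\frac{320\,\Xi(x)}{t+1}\log\frac{10L\,\Xi(x)}{\Xi_0}.
\]
If also $D_\alpha\preceq\chi\Gamma_\alpha$ for all $\alpha$, then
\[
\underline F_t\le F^\star\le F(x^{(t)})\le\underline F_t+\varepsilon_tF^\star,
\qquad
\varepsilon_t=\frac{320\sqrt\chi\,\log(10L\sqrt\chi)}{t+1},
\]
and $\Phi(a^{(t)})-\Phi^\star\le F(x^{(t)})^2-\underline F_t^2\le\varepsilon_t(2+\varepsilon_t)\Phi^\star$.
\end{theorem}

\begin{proof}
We first bound the cost of the prepared input.
The starting point $z_\alpha=B_\alpha Q(\mathbf 1)^{-1}c$ is feasible.
Applying Eq.~\eqref{eq-cs} to a minimizer of $\Xi$ gives
$\sum_\alpha\|z_\alpha\|^2=c^TQ(\mathbf 1)^{-1}c\le\Xi_0^2$, so $\Xi(z)\le\sqrt L\,\Xi_0$.
In a preparation run we have $F=\Xi$, and the input has some cost $\Xi'\ge\Xi_0$.
By Eq.~\eqref{eq-any} with $t=399$, the output has cost at most
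\[
\Xi_0+0.4\,(1.03\,\Xi'+\Xi_0\log2L)\le\tfrac12\Xi'+(1+0.4\log2L)\,\Xi_0.
\]
After $\lceil\frac12\log_2L\rceil$ runs, therefore,
$\Xi_0\le\Xi_{\rm in}\le(3+0.8\log2L)\,\Xi_0$.
Since $3.09<2\log5$, it follows that
\begin{equation}
\Theta(X)\le2X\log\frac{10LX}{\Xi_0}\qquad\text{for every }X\ge\Xi_0.
\label{eq-prepared}
\end{equation}
The first claim follows from Eq.~\eqref{eq-any} with $X=\Xi(x)$.

Now assume Eq.~\eqref{eq-chi}, and put $\mathcal N=\max_\alpha(Y_t^TW_\alpha Y_t)^{1/2}$.
For feasible $x$, the Cauchy--Schwarz inequality gives
$|c^TY_t|\le\sum_\alpha|x_\alpha^TS_\alpha Y_t|\le\mathcal NF(x)$.
Thus $\underline F_t\le F^\star$.
The quantity $(Y_t^TW_\alpha Y_t)^{1/2}$ is the maximum of $\zeta^TB_\alpha Y_t$ subject to $f_\alpha(\zeta)\le1$, and this constraint implies $\|\zeta\|\le\sqrt\chi$.
Equation~\eqref{eq-dual} therefore gives $\mathcal N\le t/160+\sqrt\chi\,U_t$, and
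\begin{equation}
c^TY_t\le\underline F_t\,\mathcal N\le\frac t{160}\underline F_t+\sqrt\chi F^\star U_t.
\label{eq-cY}
\end{equation}
Insert this into Eq.~\eqref{eq-primal} and apply Eq.~\eqref{eq-theta} with $X=\sqrt\chi F^\star$.
We obtain $F(x^{(t)})\le\underline F_t+160\,\Theta(X)/(t+1)$.
Since $\Xi_0\le X\le\sqrt\chi\,\Xi_0$, Eq.~\eqref{eq-prepared} bounds the last term by $\varepsilon_tF^\star$.

Finally, $F(x^{(t)})+\underline F_t\le(2+\varepsilon_t)F^\star$.
Multiplying by $F(x^{(t)})-\underline F_t$ and using Eq.~\eqref{eq-sandwich} proves the variance bound.
\end{proof}

The claims involving $\chi$ also hold for the closed-form variant.
Since $\chi C_\alpha\succeq I$, its group problem is still $1$-strongly concave and its feasible set lies in the unit ball.
Proposition~\ref{prop-step} and Eq.~\eqref{eq-primal} are therefore unchanged.
Equation~\eqref{eq-dual} holds with $\sqrt\chi f_\alpha(\zeta)$ in place of $\|\zeta\|$, which is all that Eq.~\eqref{eq-cY} requires.

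\subsection{Number of doubling rounds}\label{app-rounds}

Assume Eq.~\eqref{eq-chi} and let $X=\sqrt\chi F^\star$.
Equations~\eqref{eq-primal} and \eqref{eq-cY} hold for any feasible input.
Together with $F(\bar z_t)\ge\underline F_t$, they give $V_t/2\le1.03\,\Xi_{\rm in}+XU_t$.
Maximizing over $V_t$ as before shows that $XU_t-V_t/4\le X\log(4X/\sigma)$.
Since $\Xi_{\rm in}\ge F^\star$, we have $X/\sigma\le L\sqrt\chi$, and hence
\begin{equation}
V_t/\sigma\le4.12\,L+4L\sqrt\chi\log(4L\sqrt\chi).
\end{equation}
The auxiliary weights start at or above $\sigma$ and satisfy $b_{t,\alpha}\le128V_t$.
By Proposition~\ref{prop-limit}, the call at iteration $t$ has at most $\log_2(128V_t/\sigma)=O(\Lambda)$ rounds.
The same argument covers the preparation runs with $\chi=1$.

\section{Lower bounds}\label{app-lower}

\subsection{Frank--Wolfe updates}

\begin{proposition}[Frank--Wolfe needs linearly many steps]\label{prop-fw}
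For every $L=4n$ there is an instance with $\chi=1$ on which any sequence of at most $n$ updates $a\gets(1-\gamma)a+\gamma e_q$, started from the uniform allocation, leaves $\Phi(a)>1.4\,\Phi^\star$.
Here the step $\gamma\in[0,1]$ and the simplex vertex $e_q$ may be chosen freely at each update.
\end{proposition}

\begin{proof}
Take $L$ singleton groups with unit variances.
Let $2n$ coefficients equal $1$ and the others equal $1/100$.
Then $\Phi(a)=\sum_jc_j^2/a_j$ and $\Phi^\star=(2.02\,n)^2$.
All groups that have never been selected have a common fraction $s$.
They include $n$ groups with large coefficients and $n$ with small coefficients.
The other $n$ groups with large coefficients receive a total fraction of at most $1-2ns$.
By the Cauchy--Schwarz inequality,
\[
\Phi(a)\ge\frac{2n^2}{2ns}+\frac{n^2}{1-2ns}\ge(1+\sqrt2)^2n^2>1.4\,\Phi^\star.\qedhere
\]
\end{proof}

\subsection{Local methods}

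Join two groups by an edge when they share a term.
We say that a deterministic method returning feasible coefficients has \emph{radius} $R$ if its output for each group depends on the signs of $c$ only through the terms of groups within distance $R$.
The output may depend arbitrarily on the whole group list, all matrices $\Gamma_\alpha$ and $D_\alpha$, and all magnitudes $|c_j|$.

After $t$ iterations, our method has radius $O((t+1)\Lambda)$.
To see this, note that changing the sign of $c_j$ only changes the signs of the corresponding components during preparation.
The norms $\|z_\alpha^{\rm in}\|$, which are all that the main run uses from its input, are thus independent of the signs.
Each subsequent update and each round of \textsc{Limit} passes information across at most one edge.
A call can be padded to a fixed number $O(\Lambda)$ of rounds without changing its result.
The next proof is an indistinguishability argument of the kind used in distributed computing~\cite{linial}.

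\begin{proposition}[Error of local methods]\label{prop-local}
Let $R\ge0$ be an integer, $L=2R+3$, and $\chi\ge16L^2$.
For every method of radius $R$, there is an instance with $L$ groups satisfying Eq.~\eqref{eq-chi}, and a feasible $x$, for which the output $x^{\rm out}$ obeys
\begin{equation}
F(x^{\rm out})-F(x)\ge\frac1{4L}\max\bigl\{\Xi(x),\sqrt\chi\,F(x)\bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
Index the terms by $0,\ldots,L$ and take
\[
G_\alpha=\{\alpha-1,\alpha\},\qquad
\Gamma_\alpha=\begin{pmatrix}1&\varrho\\\varrho&1\end{pmatrix},\qquad
D_\alpha=(1+\varrho)I,\qquad
\varrho=\frac{\chi-1}{\chi+1}.
\]
These are the covariances of the operators $P_j=Z_j$ in a classical symmetric Markov chain with neighbor correlation $\varrho$.
With $\omega=\sqrt{(1+\varrho)/2}$, a group with coefficients $(s,s')$ contributes
$\omega[(s+s')^2+(s-s')^2/\chi]^{1/2}\ge\omega|s+s'|$ to $F$.

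Give every interior term a small coefficient $\eta>0$.
Give terms $0$ and $L$ the coefficients $\epsilon$ and $-\epsilon$, where $\epsilon=\pm1$.
The middle group has distance $R+1$ from both end groups, so its output $(s,s')$ does not depend on $\epsilon$.
By feasibility, the entries of all groups to its left sum to $\epsilon+(R+1)\eta-s$.
Those to its right sum to $-\epsilon+(R+1)\eta-s'$.
Therefore
\[
F(x^{\rm out})\ge\omega\bigl(|\epsilon+(R+1)\eta-s|+|-\epsilon+(R+1)\eta-s'|\bigr).
\]
The average of the right side over the two signs is at least $2\omega$.
Choose $\epsilon$ so that $F(x^{\rm out})\ge2\omega$.

For the comparison estimator, assign $(\epsilon,-\epsilon)$ to every group and add $\eta$ to one occurrence of each interior term.
As $\eta\to0$, both $\Xi(x)$ and $\sqrt\chi F(x)$ tend to $2\omega L$ for either sign.
Fix $\eta$ in advance so that both are at most $4\omega L$.
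Since $\sqrt\chi\ge4L$, we then have $F(x)\le\omega$.
Thus $F(x^{\rm out})-F(x)\ge\omega$, which proves the claim.
\end{proof}

\end{document}
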